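# Walking Beyond the Window: A Sharp Threshold for the Universality of CRaWl

Claude

*Autonomous unpublished manuscript*

**Abstract.** CRaWl reads random walks through a sliding window and pools what it sees into the nodes. We ask how large the window must be for the complete network, run with one uniform random walk of length $\ell$ per node, to be universal on connected $n$-node graphs of bounded degree. For $(\log n)^C\le \ell\le n^{o(1)}$, the answer is
$$(1+o(1))\,\log_{9/2}\frac{\log n}{\log \ell}.$$
The base $9/2$ does not depend on the degree bound. Above this threshold, the sampling noise determines the graph. Below it, there are two planar graphs that 2-WL distinguishes and that no CRaWl network of any depth or width does. We also determine the necessary walk length. For $\ell\ge C\log^2 n$, two layers and a window of size $O(\log\log n)$ are universal. For $\ell\le c\log^2 n$, no network can even count the edges.

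## 1 Introduction

The CRaWl architecture of Tönshoff et al. (2023) samples random walks, records which nodes within $s$ steps of each other are equal or adjacent, and processes these features with a 1D CNN. The window size $s$ enters the runtime quadratically and is at most $16$ in their experiments. Existing universality theorems for walk-based networks, in contrast, read at least $n$ consecutive steps at once. This seems unavoidable, since a short window never contains a long cycle.

However, CRaWl also pools the windows into their central nodes. Pooling links different walks, and it leaves each node with an empirical average whose sampling error is particular to that node. The next layer can use this error as a name. The expressiveness of the network thus depends on how much randomness passes through the window, as well as on which subgraphs fit into it.

We determine the smallest window for which this randomness suffices. With walks of polylogarithmic length $(\log n)^C$ it is about $0.665\ln\ln n$, and with walks of length $n^{\varepsilon}$ it is constant. Our lower bounds concern the output distribution of the complete network and hold for every depth. We also show that, as the walk length passes the order $\log^2 n$, CRaWl goes from failing to count edges to being universal.

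### 1.1 Related Work

Tönshoff et al. (2023) show that windows of size $O(k^2)$ separate certain graphs that the $k$-dimensional Weisfeiler-Leman algorithm ($k$-WL) does not. They also give graphs that 1-WL separates, although the feature distributions of a walk of length $O(n)$ are exponentially close. They infer that the architecture cannot separate these graphs either. Their theorem on feature distributions is correct, but Proposition 3 below shows that the inference fails for uniform walks, because of pooling.

Kim et al. (2025) prove universality for networks that read an entire walk whose length exceeds the cover time. Chen et al. (2025) separate all graphs with $s=\ell\ge4n^3$. Ito et al. (2025) show that node-pooling walk networks without positional encodings match message passing when given all walks, and they obtain universality from complete depth-first searches.

Explicit random node features strengthen message passing and make it universal (Sato et al., 2021; Abboud et al., 2021). The idea that the fluctuations of sampled walks can supply such identifiers appears in the work closest to ours, by Tichelman et al. (2026). They prove that two layers of their model Wander are universal, given sufficiently many walks of length at least $n$. We fix the number of walks at $n$, allow polylogarithmic length, and prove matching bounds on the window. In this regime a single count has too few possible values to serve as an identifier, so we must control many dependent counts jointly.

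Two of our quantities are known in other roles. The scale $\log^2n$ is the worst-case time for $n$ stationary walks to cover a bounded-degree graph (Rivera et al., 2021), and Lemma 1 is a variant of their argument. The number $3/\sqrt2=\sqrt{9/2}$ is the spectral bound studied by Woo and Neumaier (2007), who showed that a connected graph within this bound has at most one cycle.

## 2 Method

### 2.1 Random Walk Features

Graphs are simple, undirected and unlabeled. A *sample* consists of $n$ independent uniform random walks of length $\ell$, one starting at each node. The same sample is used in all layers. The window size $s$ is even, and throughout we assume $2\le s\le\ell/2$ and $\ell\le n$.

For a walk $(w_0,\dots,w_\ell)$, the row $X_t$ records whether $w_t=w_{t-j}$ and whether $w_tw_{t-j}$ is an edge, for $1\le j\le s$. The adjacency bit for $j=1$ is omitted, and bits with $t-j<0$ are $0$. For $0\le i\le\ell-s$, *window $i$* has

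- the *walklet* $(w_i,\dots,w_{i+s})$,
- the *pattern* $(X_i,\dots,X_{i+s})$, and
- the *center* $w_{i+s/2}$, visited at the *center time* $i+s/2$.

Walklet and pattern together form the *record* of the window. The record is determined by $w_{\max(0,i-s)},\dots,w_{i+s}$, so it can reflect $2s$ steps. Every time in $[\ell/4,3\ell/4]$ is a center time. We write $N(v)$ for the number of windows centered at $v$, and call $a_t=\mathbf 1[w_{t-1}=w_{t+1}]$ the *turn bit* at time $t$. It is part of $X_{t+1}$.

CRaWl can also be run with non-backtracking walks, as in most of the original experiments. On graphs with minimum degree at least $2$ and girth greater than $s+1$, all patterns are then zero. Once every node is a center, the output depends only on $n$. Backtracking is therefore essential for our upper bounds.

### 2.2 Architecture

The initial node states $h^{(0)}$ are constant. Layer $j$ computes
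$$h^{(j)}(v)=U^{(j)}\Big(\operatorname{mean}\ \mathrm{CNN}^{(j)}\big(h^{(j-1)}(u_0),\dots,h^{(j-1)}(u_s),P\big)\Big).$$
The mean ranges over all windows centered at $v$, with walklet $(u_0,\dots,u_s)$ and pattern $P$. An empty mean is $0$. A readout network maps the sum of the final states to the output.

As in the original analysis, the filters are unrestricted multilayer perceptrons, and we assume the same of the updates and the readout. For fixed $n$ and $\ell$ they receive only finitely many inputs, so they can realize arbitrary functions on these inputs. Our lower bounds also allow residual connections and virtual nodes.

## 3 Expressiveness

Let $\mathcal G(n,\Delta)$ be the class of connected $n$-node graphs of maximum degree at most $\Delta$, and put
$$\Lambda=\frac{\log n}{\log\ell},\qquad s_0=\log_{9/2}\Lambda .$$
Three observations explain why $s_0$ is the critical window size.

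(i) To identify a graph, it is enough to name the nodes at which three long paths meet. Message passing does the rest.

(ii) The infinite spider, consisting of three rays with a common end, has spectral radius $3/\sqrt2$. A pattern reflects $2s$ steps, so such a node sees roughly $(9/2)^s$ patterns or more.

(iii) The frequency of each pattern carries $\Theta(\log\ell)$ random bits, and a name needs $\Theta(\log n)$ bits.

**Theorem 1.** *For every $\Delta\ge3$ there is a $C$ such that the following holds for all sufficiently large $n$.*

1. *If $\ell\ge(\log n)^C$ and $s\ge s_0+C\log(s_0+2)$, then CRaWl is universal on $\mathcal G(n,\Delta)$.*
2. *If $s\le s_0-C\log(s_0+2)$, then there are planar graphs $G,H\in\mathcal G(n,3)$ that are distinguished by 2-WL but indistinguishable by CRaWl.*

**Theorem 2.** *For every $\Delta\ge3$ there are $c,C>0$ such that the following holds for all sufficiently large $n$.*

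1. *If $\ell\ge C\log^2n$ and $s\ge C\log\log n$, then CRaWl with two layers is universal on $\mathcal G(n,\Delta)$.*
2. *If $\ell\le c\log^2n$, then there are graphs $G,H\in\mathcal G(n,3)$ with different numbers of edges that are indistinguishable by CRaWl for every window size.*

Together, the theorems show that the smallest universal window is $\Theta(1+\log\Lambda)$ in the whole range $C\log^2n\le\ell\le n$. We prove them in Sections 3.1 to 3.4.

**Notation.** Logarithms without a base are natural. Implicit constants may depend on $\Delta$, and $n$ is always sufficiently large.

**Distinguishing Graphs.** CRaWl is *universal* on a class $\mathcal G$ if for every isomorphism-invariant $f\colon\mathcal G\to\mathbb R$ there is a network that, for every $G\in\mathcal G$, outputs $f(G)$ with probability at least $1-1/n$. Two $n$-node graphs are *indistinguishable* if, for every network, its output distributions on them have total variation distance at most $n^{-1/10}$. Both notions refer to a single run.

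We first show that CRaWl can simulate message passing. This requires a bound on the number of visits to a node.

**Lemma 1.** *Let $G\in\mathcal G(n,\Delta)$, $x\in V(G)$ and $T\subseteq\{0,\dots,\ell\}$. Except with probability $\exp(-\Omega(|T|/\sqrt\ell))$, the sample makes at least $|T|/(2\Delta)$ visits to $x$ at times in $T$.*

*Proof.* Let $Q$ be the transition matrix, $\theta=1-1/\ell$ and $\varphi(v)=\sum_{t\ge0}\theta^tQ^t(v,x)$. Multiplying $\varphi-\theta Q\varphi=\mathbf 1_x$ by $\deg(v)\varphi(v)$ and summing over $v$ gives
$$\deg(x)\varphi(x)=\frac1\ell\sum_v\deg(v)\varphi(v)^2+\theta\sum_{uv\in E(G)}(\varphi(u)-\varphi(v))^2 .$$
Take a connected set of $\lceil\sqrt\ell\rceil$ nodes containing $x$. Either $\varphi\ge\varphi(x)/2$ on this set, or $\varphi$ drops by $\varphi(x)/2$ along a path with at most $\sqrt\ell$ edges. In both cases the right side is at least $\varphi(x)^2/(8\sqrt\ell)$. Hence $\sum_{t\le\ell}Q^t(x,x)\le4\varphi(x)\le32\Delta\sqrt\ell$.

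Let $Y_v$ count the relevant visits of the walk from $v$, and let $Y=\sum_vY_v$. Reversibility gives $\sum_vQ^t(v,x)\ge1/\Delta$, so $\mu=\mathbb EY\ge|T|/\Delta$. The Markov property gives $\mathbb EY_v^2\le\kappa\,\mathbb EY_v$ for $\kappa=64\Delta\sqrt\ell$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and independence, we obtain $\mathbb Ee^{-Y/(2\kappa)}\le e^{-3\mu/(8\kappa)}$. Thus $\Pr(Y\le\mu/2)\le e^{-\mu/(8\kappa)}$. ∎

Call a sample *typical* if every node $v$ has $N(v)>0$ and the following fractions of the windows centered at $v$ are all within $1/(3\Delta^2)$ of $1/\deg(v)$:

- the fraction with turn bit $1$ at the center time;
- for each neighbor $u$ of $v$, the fraction in which $u$ follows the center.

**Proposition 3.** *Let $G\in\mathcal G(n,\Delta)$ and $\ell\ge C\log^2n$, for a sufficiently large $C$. The sample is typical with probability at least $1-n^{-2}$. For every $s\ge2$ and every finite set of states, there is a layer that on typical samples computes at each node its previous state and the multiset of the previous states of its neighbors.*

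*Proof.* By Lemma 1, $N(v)\ge\ell/(4\Delta)$ except with probability $e^{-\Omega(\sqrt\ell)}$. Expose the walks one after another, step by step. At each visit to $v$ at a center time, each of the listed events has conditional probability $1/\deg(v)$. Apply Hoeffding's inequality to the first $k$ such visits and sum over $k\ge\ell/(4\Delta)$. This adds a failure probability of $e^{-\Omega(\ell)}$, and a union bound proves the first claim.

For the second claim, let the filter output the turn bit and one-hot encodings of the states of the center and its successor. The mean turn bit determines $\deg(v)$. Multiplying the mean successor encoding by $\deg(v)$ and rounding gives the multiset. ∎

We call such a layer a *refinement layer*. With $2n$ of them and a sum of one-hot encodings, CRaWl computes the 1-WL class of the graph, already for $s=2$.

Lemma 1 uses only that the walks are independent and that one walk starts at each node in expectation. Consequently, Proposition 3 and both of our upper bounds also hold for $n$ walks with uniformly random starting nodes.

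### 3.1 Proof of Theorem 1 (1)

The *2-core* of a graph is obtained by repeatedly deleting nodes of degree at most $1$. A *hub* is a node of degree at least $3$ in the 2-core. We use two known facts about 1-WL. It distinguishes a colored forest from every non-isomorphic colored graph (Immerman and Lander, 1990). Connected graphs that it does not distinguish have isomorphic universal covers (Angluin, 1980).

**Lemma 4.** *Let $G,H$ be connected node-colored graphs of order $n$, and suppose that the color of each hub of $G$ occurs only once in $G$. If 1-WL does not distinguish $G$ and $H$, then their underlying graphs are isomorphic.*

*Proof.* The graphs have equally many edges. If they have $n$ edges, each has exactly one cycle. Their common universal cover is then a two-way infinite path with a periodic sequence of finite trees attached. Both graphs are quotients by a shift, and the length of the shift is $n$ divided by the average order of these trees. Hence they are isomorphic.

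If $G$ has more than $n$ edges, its 2-core is connected and is not a cycle, so every cycle contains a hub. In this case, and also when $G$ is a tree, deleting the set $F$ of hubs leaves a forest. Give both graphs their stable 1-WL colors, and let $F'$ be the nodes of $H$ whose colors occur in $F$. The coloring remains stable on $G-F$ and $H-F'$, with equal class sizes, so there is a color-preserving isomorphism between them. The stable color of a node determines its adjacency to each uniquely colored node. Therefore the isomorphism extends to $G$ and $H$. ∎

We name the hubs using an auxiliary even window size $\sigma\le s$. The *$\sigma$-pattern* of a window is the pattern that a window of size $\sigma$ with the same center time would have. It is a submatrix of the actual pattern. Let $N(v,P)$ count the windows centered at $v$ with $\sigma$-pattern $P$. The next lemma lets us change these counts at one node while keeping them fixed at another.

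**Lemma 5.** *There is a constant $K$ with the following property. Let $\sigma$ be sufficiently large, let $x$ be a hub of $G\in\mathcal G(n,\Delta)$, and let $y\ne x$. Then there are $D$ closed walks at $x$, called* blocks, *and distinct $\sigma$-patterns $P_1,\dots,P_D$ such that:*

*(a) $(9/2)^\sigma\sigma^{-K}\le D\le\Delta^{2\sigma}$.*

*(b) All blocks have the same length $B\le6\sigma$, the same probability, the same number of visits to $x$, and the same number of visits to $y$.*

*(c) Suppose a walk contains block $j$ within the time interval $[\ell/4,3\ell/4]$, and we replace it by block $j'\ne j$. Then $N(x,P_j)$ decreases by one, $N(x,P_{j'})$ increases by one, and all other numbers $N(v,P_k)$ are unchanged.*

*Proof.* Let $r=\lceil\log_2\sigma\rceil$, and let $S$ be the spider with center $o$ and three legs of length $r$. Following three non-backtracking walks from $x$ in the 2-core, with different first steps, gives a homomorphism $S\to G$ that maps $o$ to $x$ and is injective on each neighborhood. It maps distinct walks from $o$ to distinct walks from $x$.

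Let the *tour* be the closed walk of length $\tau=6r$ that traverses each leg out and back. Choose $e\in\{0,1\}$ with $e\equiv\sigma/2\pmod2$, and set
$$\alpha=e+\tau-\sigma,\qquad\beta=\sigma-e .$$
Consider walks in $S$, indexed by $[\alpha,\beta]$, that are at $o$ at time $\sigma/2$ and perform the tour during each of the intervals
$$[\alpha,\alpha+\tau],\qquad[e,e+\tau],\qquad[\beta-\tau,\beta].$$
We call their images $(w_\alpha,\dots,w_\beta)$ in $G$ *signatures*.

*Counting signatures.* A signature is specified by three arbitrary closed walks at $o$, of even lengths $\sigma-2\tau$, $\sigma/2-e-\tau$ and $\sigma/2-e-\tau$. The Rayleigh quotient of $v\mapsto2^{-\operatorname{dist}(o,v)/2}$ shows that $S$ has spectral radius
$$\lambda\ge\frac3{\sqrt2}(1-2^{-r})\ge\frac3{\sqrt2}\Big(1-\frac1\sigma\Big).$$
By the trace formula, for $k\ge r$ some node of $S$ has at least $\lambda^{2k-2r}/(3r+1)$ closed walks of length $2k-2r$. Joining that node to $o$ and padding gives as many closed walks of length $2k$ at $o$. Hence there are at least $\lambda^{2\sigma-O(r)}/(3r+1)^3\ge(9/2)^\sigma\sigma^{-O(1)}$ signatures. There are at most $\Delta^{2\sigma}$.

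*Blocks.* Extend each signature by $2\sigma$ steps on either side, oscillating along its first edge before time $\alpha$ and along its last edge after time $\beta$. Then
$$w_t=w_{t+2}\quad(\alpha-2\sigma\le t<\alpha),\qquad w_{t-2}=w_t\quad(\beta<t\le\beta+2\sigma).\tag{1}$$
Classify the extended walks by their numbers of visits to $x$ and $y$, and by the number of steps they take from nodes of each degree. There are $\sigma^{O(1)}$ classes. The members of a largest class are our blocks, and they satisfy (a) and (b).

*Patterns.* In the rest of this proof, windows have size $\sigma$ and are indexed by the time of the block. Let $P_j$ be the pattern of window $0$ in block $j$. This window is centered at $x$. For $t\in[\alpha,\beta]$ and $u\in[e,e+\tau]$ we have $|t-u|\le\sigma$ and $0\le\max(t,u)\le\sigma$, so $P_j$ determines whether $w_t=w_u$. Every node of the signature occurs in the middle tour. Thus $P_j$ determines the signature, and the $P_j$ are distinct.

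For the same reason, any window $i$ with one of the patterns $P_k$ must have the same equalities among $w_{i+\alpha},\dots,w_{i+\beta}$ as signature $k$. Signatures begin and end with a tour, so this requires
$$w_{i+\alpha}\ne w_{i+\alpha+2}\qquad\text{and}\qquad w_{i+\beta-2}\ne w_{i+\beta}.\tag{2}$$
Replacing a block changes the walk only between times $\alpha$ and $\beta$, so it affects only windows with $|i|\le2\sigma$. For $-2\sigma\le i<0$, the first condition in (2) contradicts (1). For $0<i\le2\sigma$, the second does. Hence window $0$ is the only affected window with a pattern among $P_1,\dots,P_D$, both before and after the replacement. This proves (c). ∎

*Proof of Theorem 1 (1).* Let $\sigma$ be the least even integer that is at least $s_0+C_1\log(s_0+2)$. For a sufficiently large constant $C_1$, Lemma 5 applies and gives $D\ge32\Lambda$. Since $\sigma=O(\log\log n)$, we can choose $C\ge\max(C_1,4)$ so that $\Delta^{24\sigma}\le(\log n)^C\le\ell$. Then also $\sigma\le s$.

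The first layer computes the color $\chi(v)=(N(v,P)/N(v))_P$ by pooling one-hot encodings of $\sigma$-patterns. Fix a hub $x$ and a node $y\ne x$, and take the blocks from Lemma 5. We bound the probability that $\chi(x)=\chi(y)$.

Choose $\Omega(\ell/\log\ell)$ consecutive time slots of length $B$ in $[\ell/4,3\ell/4]$. By Lemma 1, with high probability $\Omega(\ell/\log\ell)$ pairs of a walk and a slot begin at $x$. Given the past, each such pair holds a block with probability at least $\Delta^{-6\sigma}\ge\ell^{-1/4}$. Combining Lemma 1 with a Chernoff bound, the number $M$ of pairs holding a block is at least $\sqrt\ell$, except with probability at most $\exp(-\ell^{1/3})\le n^{-4}$.

Condition on which pairs hold blocks and on all other steps, and assume $M\ge\sqrt\ell$. By (b), the $M$ blocks are independent and uniform, and $N(x),N(y)$ are fixed. Let $Z_j$ count the occurrences of block $j$. By (c), both $N(x,P_j)-Z_j$ and $N(y,P_j)$ are fixed. Hence $\chi(x)=\chi(y)$ holds for at most one value of the multinomial vector $(Z_1,\dots,Z_D)$.

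This vector has the law of $D$ independent Poisson variables of mean $M/D$, conditioned on having sum $M$. Each variable takes any given value with probability at most $\sqrt{D/M}$, and the conditioning event has probability at least $1/(3\sqrt M)$. Since $32\le D\le\ell^{1/12}\le M^{1/6}$, every value has probability at most
$$3\sqrt M\,(D/M)^{D/2}\le M^{-D/4}\le\ell^{-D/8}\le n^{-4}.$$

By a union bound and Proposition 3, with probability at least $1-1/n$ the sample is typical and every hub has a unique color. Apply $2n$ refinement layers and read out the histogram of the final colors. By Lemma 4, two such runs give the same histogram only if their graphs are isomorphic. The readout can therefore map the histogram to $f(G)$. ∎

### 3.2 Proof of Theorem 1 (2)

We construct two small graphs on which, with a small probability, the sample gives the network identical information. We first show that such a rare event is enough to make two large graphs indistinguishable.

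A *module* consists of the following data:

- connected graphs $M_0,M_1$ of maximum degree at most $3$ on the same $q$ nodes, called its two *types*;
- a node set $Z$ containing both ends of every edge on which the types differ;
- a *port* $b$ of degree $2$, at distance more than $2\ell$ from $Z$;
- a quotient map $\pi$ on the nodes that identifies only nodes within $Z$.

Let $A$ be the set of nodes within distance $\ell$ of $Z$. Start independent walks in $M_a$, one from each node of $A$. Let $R_a(v)$ be the multiset of their records centered at $v$, with $\pi$ applied to the walklets. The module is *$\delta$-erasable* if the two families of walks can be coupled so that, with probability at least $\delta$,
$$R_0(u)=R_1(v)\quad\text{for all }u,v\text{ with }\pi(u)=\pi(v).\tag{3}$$

**Lemma 6.** *Suppose a module with $q\le n^{1/5}$ nodes is $\delta$-erasable for $\delta=n^{-1/10}$. Then there are $k\ge2$ and graphs $G,H\in\mathcal G(n,3)$ that are indistinguishable by CRaWl and have the following form. Both consist of a tree with $k^2$ copies of the module attached at their ports. Exactly $k$ copies in $G$, and exactly $k-1$ copies in $H$, have type $1$.*

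*Proof.* Let $k$ be the largest power of two with $k^2(q+1)\le n$, so $k=\Omega(n^{2/5})$. Take a complete binary tree with $k^2$ leaves, identify each leaf with the port of a copy, and attach a path at the root to reach $n$ nodes. The subtrees rooted at depth $\log_2k$ divide the copies into $k$ groups of size $k$.

In $G$, every group has exactly one copy of type $1$. In $H$, one group has none and all others have one. By the symmetry of the tree, the isomorphism types do not depend on the positions chosen. The output distribution of a network is isomorphism invariant, so we may choose all positions uniformly at random.

In each copy, independently, sample the coupled families of walks and use the family of the copy's type. Declare the copy *erased* on a subevent of (3) of probability exactly $\delta$, using an extra coin if needed. These walks stay inside their copy. The remaining walks never visit any of the sets $Z$, so the law of their records does not depend on the types.

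Let $\pi$ act on the erased copies and fix all other nodes. By (3), nodes with the same image have the same multiset of projected records. By induction on the layers, they have the same states, and all states are determined by the projected records. This remains true with residual connections and virtual nodes. Again by (3), the projected records do not depend on the types of the erased copies.

Consider the word in $\{0,1,*\}^{k^2}$ that lists the types, with $*$ for erased copies. We have shown that the output is a randomized function of this word, and that this function is the same for $G$ and $H$. It suffices to compare the two laws of the word, which we do by the standard second moment method.

Let $\nu_1$ and $\nu_0$ be the laws of the subword of a group with one copy and with no copy of type $1$, respectively. If $z\in\{0,*\}^k$ has $j\ge1$ stars, then $\nu_1(z)=(j/k)\nu_0(z)$. Put $\Phi(z)=k/j$ for these $z$, and $\Phi(z)=0$ otherwise. Then $\Phi\nu_1\le\nu_0$, and for $J\sim\operatorname{Bin}(k,\delta)$ we have
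$$\mathbb E_{\nu_1}\Phi=1-(1-\delta)^k,\qquad\mathbb E_{\nu_1}\Phi^2\le\mathbb E\frac{2k}{J+1}\le\frac2\delta .$$
The law of the word for $G$ is $\nu_1^{\otimes k}$. The law for $H$ is pointwise at least $\bar\Phi\,\nu_1^{\otimes k}$, where $\bar\Phi$ is the average of $\Phi$ over the groups. Their total variation distance is therefore at most
$$\mathbb E_{\nu_1^{\otimes k}}|1-\bar\Phi|\le e^{-\delta k}+\sqrt{2/(\delta k)}=O(n^{-3/20}).\qquad∎$$

*Proof of Theorem 1 (2).* Our module is based on the dumbbell and the theta graph, a standard pair with a common universal cover. Let $g=4s+1$, and take

- two *tails*, which are paths of length $2\ell+g$ from the port $b$ to a node $x$;
- a *handle*, which is a path of length $g$ from $x$ to a node $y$;
- two *stalks*, which are paths of length $g$ from $y$ to nodes $z_0^+$ and $z_0^-$;
- two paths $z_0^\pm,z_1^\pm,\dots,z_{g-1}^\pm$.

Type $0$ has the additional edges $z_{g-1}^\pm z_0^\pm$, which close two cycles of length $g$. Type $1$ instead has the edges $z_{g-1}^\pm z_0^\mp$, which close one cycle of length $2g$. The set $Z$ consists of all nodes outside the tails and the handle. Let $\iota$ be the involution that exchanges the tails, exchanges the stalks, and exchanges $z_i^+$ with $z_i^-$. It is an automorphism of both types. Let $\pi$ identify $v$ with $\iota v$ for every $v\in Z$.

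*Coupling single walks.* Whenever $\pi(u)=\pi(v)$, there is a $\pi$-preserving bijection from the neighbors of $u$ in $M_0$ to the neighbors of $v$ in $M_1$. Applying this recursively, the universal covers of $M_0$ and $M_1$ rooted at any given node are isomorphic by a map that preserves $\pi$. Run a uniform walk on this tree and project it to both types.

Both types have girth greater than $s+1$. Hence nodes visited at most $s$ steps apart are equal or adjacent exactly when their lifts are. We obtain a *coupled pair* of uniform walks with the same $\pi$-image and the same rows $X_t$. Applying $\iota$ to both walks preserves these properties.

If the two families consist of such pairs, then $R_0$ and $R_1$ have the same sum over each fiber of $\pi$. So (3) follows once
$$R_a(v)=R_a(\iota v)\quad\text{for all }v\in Z\text{ and }a\in\{0,1\}.\tag{4}$$

*Making the sample symmetric.* Partition $A$ into its handle nodes and two sets $A^+$ and $\iota A^+$. Let $\Omega$ consist of independent coupled pairs, one from each node of $A^+$, and let $\Omega'$ be an independent copy. We use $\Omega$ for $A^+$, $\iota\Omega'$ for $\iota A^+$, and further independent coupled pairs for the handle nodes.

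A walk from a handle node does not reach $b$. While it is outside $Z\cup\{y\}$, each step increases its distance from $y$ with probability at least $1/2$. By the gambler's ruin formula, it avoids $Z$ with probability at least $1/(3(\ell+1))$. Thus all walks from the handle avoid $Z$ with probability $\ell^{-O(s)}$.

Let $\Gamma(\Omega)$ be the vector that lists, for both types, the multiplicity in $\Omega$ of every possible record centered in $Z$. If $\Gamma(\Omega)=\Gamma(\Omega')$, then the records of $\Omega\cup\iota\Omega'$ centered in $Z$ form an $\iota$-invariant multiset in each type. Their walklets contain no tail nodes, so $\iota$ does not change their $\pi$-images. If the walks from the handle also avoid $Z$, then (4) holds.

*Counting records.* A record centered in $Z$ is determined by a walk of length at most $2s$ from one of $O(s)$ nodes. In the universal cover, nodes of degree $3$ are at distance at least $g>4s$ from each other. Every ball of radius $2s$ therefore embeds into the infinite spider and has $O(s)$ nodes.

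On the infinite spider, $v\mapsto2^{-\operatorname{dist}(o,v)/2}$ is a positive eigenfunction of the adjacency operator with eigenvalue $3/\sqrt2$. By the Schur test, the operator has norm at most $3/\sqrt2$. So there are $O(s(9/2)^s)$ walks of any given length at most $2s$ from any given node. It follows that $\Gamma$ has $O(s^3(9/2)^s)$ coordinates, each an integer between $0$ and $q(\ell+1)=O(\ell^2)$.

Two independent copies of a random variable with at most $m$ values agree with probability at least $1/m$. The module is therefore $\delta$-erasable with
$$\delta=\ell^{-O(s^3(9/2)^s)}.$$
The hypothesis on $s$ gives $s^3(9/2)^s\le(s_0+2)^{3-C}\Lambda\le2^{3-C}\Lambda$. Since $\ell^\Lambda=n$, a sufficiently large $C$ yields $\delta\ge n^{-1/10}$. It also yields $\Lambda\ge10$, so $q=O(\ell)\le n^{1/5}$.

Lemma 6 now provides indistinguishable graphs $G$ and $H$, and they are planar. Both have girth $g$, which is odd, and $H$ has two more cycles of length $g$ than $G$. Thus they have different numbers of closed walks of length $g$. Graphs not distinguished by 2-WL admit equally many homomorphisms from every graph of treewidth at most $2$ (Dvořák, 2010), so 2-WL distinguishes $G$ and $H$. ∎

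### 3.3 Proof of Theorem 2 (1)

When $\ell$ is close to $\log^2n$, the blocks of Lemma 5 may be too rare. We use switches of constant length instead, and let the steps that follow a switch tell it apart from the others.

Let $k=\lceil K\log\log n\rceil$ for a large constant $K$, and take $C$ large enough that $k\le s/2$. The *word* at a center time $t$ is $(a_t,\dots,a_{t+k-1})$. It is part of the pattern. The first layer computes the vector $\chi(v)$ of relative frequencies of words among the windows centered at $v$. Fix a node $x$ with distinct neighbors $u,u'$, and a node $y\ne x$. We show that $\Pr(\chi(x)=\chi(y))\le2n^{-4}$.

Expose the walks one after another. A *trial* is a visit to $x$ at a time in $[\ell/3,2\ell/3]$ that comes at least $3k$ steps after every earlier trial of the same walk. Put $J=\lceil50\Delta^8\log n\rceil$. By Lemma 1, there are $\Omega(\ell/k)\ge J$ trials, except with probability at most $n^{-4}$. We consider only the first $J$.

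A trial at time $t$ is *switchable* if $(w_t,\dots,w_{t+8})$ is one of the two *versions*
$$(x,u,x,u,x,u',x,u',x),\qquad(x,u,x,u',x,u,x,u',x).$$
Exchanging the versions preserves the probability of the sample, the trial times and all numbers $N(v)$. It flips $a_{t+2}$ and $a_{t+6}$ and no other turn bit. Hence it changes centers and words only at times in $[t-k,t+6]$.

The *list* of the trial consists of the words at these times in both versions, with multiplicity. It has $2(k+7)$ entries, and the spacing of the trials ensures that switching other trials does not affect it. The *key* is the entry for time $t+6$ in the sampled version. A trial *succeeds* if it is switchable and its key differs from all other entries of its own list and of all earlier lists. This is decided before the next trial.

Given the past, a trial is switchable with probability at least $2\Delta^{-8}$. Condition on this and on the sample up to time $t+8$. The entry for time $t+6$ in the other version differs from the key in its first bit. Every further competing entry starts earlier. For $2\le i<k$, its bit at offset $i$ is therefore known before the step that decides the key bit $a_{t+6+i}$.

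At a node that is not a leaf, the turn bit takes a prescribed value with probability at most $1-1/\Delta$. Of two consecutive nodes, at least one is not a leaf. So the key equals some competing entry with probability at most
$$2J(k+7)(1-1/\Delta)^{\lfloor(k-2)/2\rfloor}\le\tfrac12$$
for large $K$. Each trial thus succeeds with conditional probability at least $\Delta^{-8}$. By a Chernoff bound, at least $25\log n$ trials succeed, except with an additional probability of at most $n^{-6}$.

Now condition on the sample up to exchanging versions in the switchable trials. The versions are independent fair bits $\xi_j$, and
$$\chi(x)-\chi(y)=v_0+\sum_{j\ge1}\xi_jv_j$$
for fixed vectors $v_j$. Let $\rho$ be the rank of $(v_j)_{j\ge1}$, which is determined by the conditioning. If trial $j$ succeeds, then $v_j$ has entry $\pm1/N(x)$ at the coordinate of its key, whereas the vectors of all earlier trials vanish there. Hence $\rho$ is at least the number of successes.

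Fixing all bits except those of $\rho$ independent vectors shows that the sum vanishes with conditional probability at most $2^{-\rho}$. Altogether,
$$\Pr(\chi(x)=\chi(y))\le n^{-4}+n^{-6}+2^{-25\log n}\le2n^{-4}.$$

With probability at least $1-1/n$, the sample is therefore typical and every node that is not a leaf has a unique color. Let the second layer be a refinement layer. Every edge has an end that is not a leaf, so the histogram of the resulting states determines the graph. The readout maps it to $f(G)$. ∎

### 3.4 Proof of Theorem 2 (2)

Let $M_0$ be a path of length $4\ell+2$ with midpoint $b$, and let $Z$ consist of its two ends. Let $M_1$ be the cycle obtained by joining the ends, and let $\pi$ be the identity.

In $M_1$, consider the event that no walk from $A$ is in $Z$ at a positive time. Each outcome in this event is also an outcome in $M_0$, where it is four times as likely. It has the same records in both types for every $s$, because no walk contains both nodes of $Z$. Hence the module is $\delta$-erasable, where $\delta$ is the probability of this event.

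Let $p_j$ be the probability that a simple random walk on $\mathbb Z$ started at $j$ avoids $0$ for $\ell$ steps. Then $\delta\ge(p_1/2)^2\prod_{j=1}^\ell p_j^2$. By the reflection principle, $p_j=\Pr(-j<S_\ell\le j)$, where $S_\ell$ is a sum of $\ell$ independent uniform signs.

Put $m=\lfloor2\sqrt\ell\rfloor$. For $j\le m$, Stirling's formula gives $p_j=\Omega(j/\sqrt\ell)$. Since $m!\ge(m/e)^m$, these factors have product $e^{-O(\sqrt\ell)}$. For $j>m$, Hoeffding's inequality gives $p_j\ge1-2e^{-j^2/(2\ell)}\ge1/2$. Since $\sum_je^{-j^2/(2\ell)}=O(\sqrt\ell)$, these factors also have product $e^{-O(\sqrt\ell)}$.

Thus $\delta\ge e^{-O(\sqrt\ell)}\ge n^{-1/10}$ if $\ell\le c\log^2n$ and $c$ is small. Lemma 6 gives indistinguishable graphs $G,H$ that do not depend on $s$, and $G$ has one more edge than $H$. ∎

## 4 Conclusion

We have determined when CRaWl with one uniform walk per node is universal on connected graphs of bounded degree. The walks must have length at least of order $\log^2n$. For lengths at least $(\log n)^C$, the window must be large enough that $(9/2)^s\log\ell$ exceeds $\log n$, up to a factor polynomial in $s$. When the walks are long enough but the window is too small, CRaWl subsumes 1-WL and does not subsume 2-WL.

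Our networks depend on $n$, and we make no claim about their width or whether training finds them. The sharp upper bound uses $2n+1$ layers. The leading constant remains open for bounded depth, and also for walk lengths between $\log^2n$ and $(\log n)^C$. Finally, the lower bounds use that all layers share one sample. It would be interesting to know how much window size can be traded for depth when every layer draws new walks.
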